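\documentclass[titlepage,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amsfonts,amssymb,mathrsfs}

\def\bR{\mathbb{R}}
\def\eE{\mathsf{E}}
\def\tT{\mathtt{T}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cJ{\mathcal{J}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cU{\mathcal{U}}
\def\sA{\mathscr{A}}
\def\d{\partial}
\def\tr{\mathrm{tr}}
\def\ii{\mathrm{i}}
\def\ve{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{\textbf{Exact semiclassical approximation in portfolio construction\\
The markets that are exact for every volatility profile}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a power utility investor with risk aversion greater than one in a complete diffusion market of any dimension, with smooth, nondegenerate and nonexplosive dynamics. We determine all such markets in which the semiclassical approximation equals the value function for every horizon, every noise level, and every deterministic piecewise constant volatility profile. No form of the solution is assumed. These markets are exactly those driven by a Wishart-Gaussian factor on a Euclidean Jordan algebra whose risk neutral drift is a constant, possibly hidden from the investor. The leading term then solves a finite system of Riccati equations, and the first correction is an explicit Bayesian average. We also prove that a WKB expansion which terminates does so by the second order, and that termination for all profiles already forces the Jordan factor. An example shows that the classification fails if only constant profiles are considered.
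\end{abstract}

\tableofcontents

\section{Introduction}

Small noise expansions of the Hamilton-Jacobi-Bellman (HJB) equation go back to Fleming \cite{F71}. Chaiworawitkul, Hagan and Lesniewski \cite{CHL14} turned such an expansion into a method of portfolio construction. They expand the logarithm of the value function in WKB form and keep two terms, both of which can be computed along the characteristics of a Hamiltonian system. They noticed that this semiclassical approximation makes no error at all for lognormal and for Ornstein-Uhlenbeck prices. They present these as two members of a class of problems with this property, and leave the class undetermined.

Many solvable portfolio models are known. They are typically built on Gaussian, square root or Wishart factors, see e.g. \cite{KO96}, \cite{L07}, \cite{BPT10}, and the underlying processes are studied in \cite{B91}, \cite{SV12}, \cite{CKMT16}. The converse results known to us come mostly from term structure theory, and they assume that the solution has a finite dimensional form. Duffie and Kan \cite{DK96} start from exponential affine solutions, Filipovi\'c \cite{F02} from separable and exponential polynomial ones, and Filipovi\'c and Teichmann \cite{FT03} from finite dimensional invariant manifolds of curves. In one dimension, Shiga and Watanabe \cite{SW73} characterize Bessel type diffusions by an additivity property. Exactness of the semiclassical approximation is a different kind of hypothesis. It prescribes how the solution depends on the noise level, and says nothing about its dependence on the state.

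In this paper we classify the exact markets in every dimension. We assume that the market is complete, smooth, nondegenerate and nonexplosive, and that the investor has power utility with risk aversion $\gamma>1$. We require exactness to persist when the overall level of volatility follows an arbitrary piecewise constant schedule, as it does in both examples of \cite{CHL14}. Theorem \ref{thm:main} states that the squared Sharpe ratio is then an affine function of a finite dimensional factor. The factor consists of a Brownian motion, certain quadratic forms in it, and a Wishart process on a symmetric cone. One further freedom remains: the constant drift of the factor may be unknown, with its posterior distribution a function of the state. Conversely, all these markets are exact, and we give their value functions. The exact class is thus larger than the affine class, and Bayesian learning accounts for the whole difference. Averages over an unknown drift appear, in a different form, in the Bayesian Merton problem \cite{KZ01}.

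Keeping more terms of the expansion produces no other kind of factor. If the expansion terminates at any order, it terminates by the second. If it does so for all profiles, the market has a factor of the same type. For markets of order two we prove only this necessary condition. The requirement that all profiles be allowed cannot be dropped. In Section \ref{sec:ex} we use a resonance between four frequencies to construct markets which are exact for constant volatility, contain an arbitrary function, and have no such factor.

The proof has three parts. First, rapid switching of the volatility transfers exactness from the Sharpe ratio to the whole algebra of functions that it generates. This is a saturation argument in the style of geometric control theory, and the limit on which it rests is adapted from Duca and Nersesyan \cite{DN21}. Second, this algebra is finite dimensional, for a reason reminiscent of Ocone's degree bound in nonlinear filtering \cite{O81}, and its multiplications preserve a cone. The passage from there to Jordan algebras follows the classical theory of tube domains \cite{KMO70} and is placed in the Appendix. Third, the amplitude is a bounded harmonic function, and we compute it from its limit along the paths of the state.

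\section{\label{sec:setup}The portfolio problem and its value function}

The state $X$ takes values in a connected open set $\cU\subset\bR^n$. A \emph{volatility profile} is a function $v:[0,T]\to(0,\infty)$ which is constant on each of finitely many intervals. Given a profile and a noise level $\ve>0$, the state and the investor's wealth follow
\begin{equation}
\begin{split}
dX&=\big(a(X)+\ve v\,c(X)\big)dt+\sqrt{\ve v}\,b(X)dZ,\\
dW&=\varphi^\tT\big(dX-\ve v\,c(X)dt\big).
\end{split}
\end{equation}
Here $Z$ is an $n$-dimensional Wiener process and $\varphi$ is the allocation. In \cite{CHL14}, $v=1$ and $c=0$, so that $X$ is the vector of prices. The term $c$ allows other coordinates, such as logarithms of prices. We set $\cC=bb^\tT$ and
\begin{equation}
L=\tfrac12\tr(\cC\nabla^2)+c^\tT\nabla,\quad D=a^\tT\nabla,\quad R=a^\tT\cC^{-1}a,\quad f\circ g=\tfrac12(\nabla f)^\tT\cC\nabla g.
\end{equation}
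Thus $L$ is the risk neutral generator, $R$ is the squared Sharpe ratio, and $L(fg)=fLg+gLf+2f\circ g$. We call $h$ harmonic if $Lh=0$. Throughout the paper we assume:
\begin{itemize}
\item[(A1)] The functions $a,b,c$ are $C^\infty$, and $\cC$ is positive definite on $\cU$.
\item[(A2)] For every $\mu\geq0$, the diffusion with generator $L+\mu D$ does not leave $\cU$ in finite time.
\end{itemize}

The investor maximizes the expectation of $U(W(T))$ over strategies with positive wealth, where $U(w)=w^{1-\gamma}/(1-\gamma)$. Unless stated otherwise, $\gamma>1$. Put
\[
\alpha=1/\gamma,\qquad\beta=\alpha(1-\alpha)/2.
\]
By the martingale method \cite{KLS87} and Girsanov's theorem, the value function is $e^{S(t,x)/\ve}U(w)$, where
\begin{equation}\label{eq:fk}
u(t,x)\triangleq e^{\alpha S(t,x)/\ve}=\eE_{t,x}\Big[\exp\Big(-\frac{\beta}{\ve}\int_t^T\frac{R(X(r))}{v(r)}\,dr\Big)\Big],
\end{equation}
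and $X$ has the generator $\ve vL+\alpha D$ in this formula. The function $S$ solves the HJB equation
\begin{equation}\label{eq:hjb}
\dot S+\alpha v\,S\circ S+\alpha DS+\frac{\alpha-1}{2v}\,R+\ve vLS=0,\qquad S(T,x)=0,
\end{equation}
and the optimal control is $\varphi^*=\frac{w}{\gamma\ve}(v^{-1}\cC^{-1}a+\nabla S)$.

It is convenient to measure time backwards in units of accumulated variance. For $\lambda\geq0$, let $G^\lambda_s$, $s\geq 0$, be the Feynman-Kac semigroup with generator
\[
\ve L+\alpha\lambda D-\beta\lambda^2R/\ve.
\]
An interval of length $h$ on which $v$ is constant corresponds to $\lambda=1/v$ and $s=vh$. Hence the functions \eqref{eq:fk}, for all horizons and profiles, are the products
\begin{equation}\label{eq:words}
u=G^{\lambda_k}_{s_k}\cdots G^{\lambda_1}_{s_1}1,\qquad\lambda_j>0.
\end{equation}

We shall use the following standard consequences of (A1) and (A2). If $w$ is bounded and measurable, then $G^\lambda_sw$ is a smooth solution of the corresponding parabolic equation for $s>0$. It is smooth up to $s=0$ if $w$ is smooth. The diffusions depend continuously on the parameters in their generators, uniformly in probability on bounded time intervals.

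\section{\label{sec:main}Terminating WKB expansions}

The WKB expansion is $S=S^0+\ve S^1+\ve^2S^2+\ldots$, and the semiclassical approximation is $S^0+\ve S^1$. We call the market \emph{terminating} if, for every horizon, profile and state, $S(0,x)$ is a polynomial in $\ve\in(0,\infty)$. We call it \emph{exact} if these polynomials have degree at most one. Both notions refer to the true value function \eqref{eq:fk}.

Let $\cJ$ be a Euclidean Jordan algebra with unit $e$, trace inner product $\langle\cdot,\cdot\rangle$, and cone of squares $\bar\Omega$. Such an algebra is a direct sum of copies of $\bR$, spin factors, algebras of real, complex or quaternionic Hermitian matrices, and the exceptional algebra of dimension $27$, see \cite{FK94}. Let $\rho$ be a unital Jordan homomorphism from $\cJ$ to the real symmetric $k\times k$ matrices. We allow $k=0$ and $\cJ=0$. A \emph{Jordan factor} is a pair of smooth maps $Y:\cU\to\bar\Omega$ and $\xi:\cU\to\bR^k$ such that, for $y,y'\in\cJ$,
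\begin{equation}\label{eq:factor}
\langle y,Y\rangle\circ\langle y',Y\rangle=\langle yy',Y\rangle,\qquad\langle y,Y\rangle\circ\xi_i=0,\qquad\xi_i\circ\xi_j=\tfrac12\delta_{ij}.
\end{equation}
These are the covariances of a Wishart process and of a Brownian motion orthogonal to it. By the chain rule, the space of \emph{factor functions}
\begin{equation}\label{eq:E}
\cE=\big\{\langle y,Y\rangle+\tfrac12\xi^\tT\rho(y)\xi+\zeta^\tT\xi+\zeta_0:\ y\in\cJ,\ \zeta\in\bR^k,\ \zeta_0\in\bR\big\}
\end{equation}
is closed under $\circ$. Consider the following two conditions.
\begin{itemize}
\item[(B1)] \emph{The factor drives the market}: $R\in\cE$ and $D\cE\subset\cE$.
\item[(B2)] \emph{The factor has a hidden constant drift}: there are probability measures $\pi_x$, $x\in\cU$, on the space of $\tau\in\cE^*$ with $\tau(1)=\tau(\xi_1)=\ldots=\tau(\xi_k)=0$, with the following property. For every continuous compactly supported $F$, the function $\pi F(x)=\int F(\tau)\pi_x(d\tau)$ is smooth, and
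\begin{equation}\label{eq:filter}
L(f\,\pi F)=\pi\big(\tau(f)F\big)\ \text{ for all }f\in\cE,\qquad D\,\pi F=0.
\end{equation}
\end{itemize}

Condition (B2) is a filtering equation. With $f=1$ it says that $\pi F$ is harmonic, so that $\pi_{X(t)}$ is the risk neutral posterior law of a random variable $\tau$. For general $f$ it says that $f(X(t))$ has the constant drift $\tau(f)$ once $\tau$ is revealed. Given $\tau$, therefore, $\xi$ is a Brownian motion and $Y$ is a Wishart process. The last equation says that the risk premium $a$ does not move the posterior.

\begin{theorem}\label{thm:main}
Assume (A1), (A2), and $\gamma>1$.
\begin{itemize}
\item[(i)] If the market is terminating, then $S$ has degree at most two in $\ve$, and there is a Jordan factor satisfying (B1), with $\dim\cE\leq(n+1)(n+2)/2$.
\item[(ii)] The market is exact if and only if there is a Jordan factor satisfying (B1) and (B2). In that case the Riccati equation in $\cE$,
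\begin{equation}\label{eq:ric}
\dot S^0+\alpha v\,S^0\circ S^0+\alpha DS^0+\frac{\alpha-1}{2v}\,R=0,\qquad S^0(T)=0,
\end{equation}
has a solution on all of $[0,T]$, and $S=S^0+\ve S^1$ with
\begin{equation}\label{eq:s1}
S^1(t,x)=\gamma\log\int\exp\Big(\alpha\int_t^Tv(r)\,\tau\big(S^0(r)\big)dr\Big)\pi_x(d\tau).
\end{equation}
\end{itemize}
\end{theorem}

Conditions (B1) and (B2) do not involve the investor. The next statement records this, and identifies the markets in which the control needs no stochastic correction.

\begin{proposition}\label{prop:cons}
Suppose that the market is exact for one $\gamma>1$.
\begin{itemize}
\item[(i)] It is exact for every $\gamma>1$. For $0<\gamma<1$, we have $S=S^0+\ve S^1$, with the value $+\infty$ allowed, on every interval $[t,T]$ on which \eqref{eq:ric} has a solution.
\item[(ii)] We have $\nabla S^1=0$ for all horizons and profiles if and only if (B1) and (B2) hold with $\pi_x$ a point mass independent of $x$. This is the case whenever all bounded harmonic functions are constant.
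\end{itemize}
\end{proposition}

\section{\label{sec:alg}The algebra of a terminating market}

In this section we prove part (i) of Theorem \ref{thm:main}. Let $\cE$ now denote the smallest real vector space of functions which contains $1$ and $R$ and is closed under $\circ$ and $D$. We shall show that it has the form \eqref{eq:E}. Let $\cP$ be the cone of nonnegative functions in $\cE$. It contains $1$, $R$ and every $f\circ f$, and $|Df|\leq R+f\circ f$ by the Cauchy-Schwarz inequality. Therefore
\begin{equation}
\cE=\cP-\cP.
\end{equation}
We assume that the market is terminating, and proceed in four steps.

\medskip\noindent
\emph{Step 1. The degree is at most two.} Fix $T$, $v$, and a closed ball in $\cU$ with center $x$ and radius $\delta$. Let $h(x')=\delta^2-|x'-x|^2$. On the ball,
\[
(\ve vL+\alpha D)h^2=2h\,(\ve vL+\alpha D)h+2\ve v\,h\circ h\geq-K\ve h^2
\]
for all $\ve\geq1$ and some constant $K$. Indeed, the middle expression is positive near the boundary, and $h$ is bounded below elsewhere. Thus $e^{K\ve t}h(X(t))^2$, stopped at the boundary, is a submartingale, and $X$ stays in the ball until $T$ with probability at least $e^{-K\ve T}$. By \eqref{eq:fk},
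\[
0\geq S(0,x)\geq-\mathrm{const}\,\ve^2\quad\text{for }\ve\geq1.
\]
A polynomial with this bound has degree at most two.

\medskip\noindent
\emph{Step 2. Transfer of termination to $\cE$.} Let $u(\ve,x)$ be positive and continuous in $\ve$. Then $\ve\log u$ is a polynomial of degree at most $m$ if and only if
\begin{equation}\label{eq:id}
\prod_{j\text{ even}}u\Big(\frac{l+j}{N},x\Big)^{(l+j)\binom{m+1}{j}}=\prod_{j\text{ odd}}u\Big(\frac{l+j}{N},x\Big)^{(l+j)\binom{m+1}{j}}
\end{equation}
for all positive integers $l$ and $N$, where $0\leq j\leq m+1$. Indeed, \eqref{eq:id} says that the differences of order $m+1$ vanish. These are polynomial identities in the values of $u$, and so they also make sense for complex $u$ with zeros. They are preserved when $u$ is multiplied by $e^{z/\ve}$ with $z$ constant.

\begin{proposition}\label{prop:transfer}
Consider a family of polynomial identities, each in finitely many values $u(\ve_j,x_j)$, which is preserved under multiplication by $e^{z/\ve}$, $z\in\mathbb{C}$. If all the functions \eqref{eq:words} satisfy it, then so does every function obtained by applying to $1$ a product of operators $G^\lambda_s$ with $\lambda\geq0$ and multiplications by $e^{-p/\ve}$ with $p\in\cP$.
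\end{proposition}

\begin{proof}
By an operator we mean a family, indexed by $\ve$, of complex kernels on $\cU$ of total variation at most one which preserve bounded continuous functions. Call a set of operators admissible if every finite product of its members, applied to $1$, satisfies the identities. By Zorn's lemma there is a maximal admissible set $\sA$ containing the $G^\lambda_s$ with $\lambda>0$ and the constants $e^{\ii r/\ve}$, $r\in\bR$. It is closed under products, and it has two further properties.
\begin{itemize}
\item[(a)] If $K$ is an operator, $K_j\in\sA$, and $K_jw\to Kw$ pointwise for every $\ve$ and every bounded continuous $w$, then $K\in\sA$.
\item[(b)] Let $h$ and $q\geq0$ be real continuous functions. If $e^{(\ii h-zq)/\ve}\in\sA$ for all $z$ in a nondegenerate segment of the half plane $\mathrm{Re}\,z\geq0$, then this holds on the whole half plane.
\end{itemize}
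By maximality it suffices to check that the new operators can be adjoined to $\sA$. We use induction on the number of their occurrences in a product. For (a), replace one occurrence of $K$ by $K_j$ and use dominated convergence. For (b), let $z$ vary in one occurrence. Both sides of each identity are holomorphic in the open half plane, continuous on its closure, and equal on the segment. Hence they are equal everywhere.

Letting $\lambda\to0$ in (a), we get $G^0_s\in\sA$. Next we claim that for real smooth $f$, $\lambda\geq0$, and bounded continuous $w$,
\begin{equation}\label{eq:limit}
\lim_{s\to0}\,e^{-\ii f/(\ve\sqrt s)}\,G^{\lambda/\sqrt s}_s\big(e^{\ii f/(\ve\sqrt s)}w\big)=\exp\Big(\frac{\ii\alpha\lambda Df-f\circ f-\beta\lambda^2R}{\ve}\Big)w
\end{equation}
pointwise. Let $X$ start at $x$ and have the generator $s\ve L+\sqrt s\,\alpha\lambda D$. The expression under the limit equals
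\[
\eE\Big[\exp\Big(\ii\,\frac{f(X(1))-f(x)}{\ve\sqrt s}-\frac{\beta\lambda^2}{\ve}\int_0^1R(X(r))dr\Big)w(X(1))\Big].
\]
As $s\to0$, the path $X$ tends to the constant $x$, uniformly in probability. By It\^o's formula, $(f(X(1))-f(x))/\sqrt s$ tends to a Gaussian variable with mean $\alpha\lambda Df(x)$ and variance $2\ve(f\circ f)(x)$. The integrand is bounded, and \eqref{eq:limit} follows.

Let $\mathcal K$ be the set of real smooth $f$ such that $e^{\ii rf/\ve}\in\sA$ for all real $r$. It is a vector space containing $1$. By (b), a smooth $q\geq0$ belongs to $\mathcal K$ if and only if $e^{-zq/\ve}\in\sA$ for all $z\geq0$. By (a), the multiplier on the right of \eqref{eq:limit} belongs to $\sA$ whenever $f\in\mathcal K$.

Taking $f=0$ and varying $\lambda$, we find that $R\in\mathcal K$. Taking $\lambda=0$ and multiples of $f\in\mathcal K$, we find that $f\circ f\in\mathcal K$. Finally, take $\lambda=1$ and $q=f\circ f+\beta R$. Then $e^{(\ii\alpha Df-zq)/\ve}\in\sA$ for $z\geq1$, and hence, by (b), for $z=0$. Applied to multiples of $f$, this gives $Df\in\mathcal K$. Thus $\cE\subset\mathcal K$, and $e^{-p/\ve}\in\sA$ for every $p\in\cP$.
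\end{proof}

\noindent
\emph{Step 3. The space $\cE$ is finite dimensional.} If $w$ is smooth, positive and bounded, then $\Theta_s=\ve\log G^\lambda_sw$ satisfies
\begin{equation}\label{eq:theta}
\d_s\Theta=\ve L\Theta+\Theta\circ\Theta+\alpha\lambda D\Theta-\beta\lambda^2R.
\end{equation}
Take $\lambda=0$ and $w=e^{-p/\ve}$ with $p\in\cP$. By induction, $\d_s^j\Theta$ at $s=0$ is a polynomial in $\ve$ of degree at most $j$, in which $\ve^j$ has the coefficient $-L^jp$. By Steps 1 and 2, $\Theta$ has degree at most two. Hence
\begin{equation}\label{eq:L3}
L^3f=0\quad\text{for all }f\in\cE.
\end{equation}
In an exact market the same argument gives $L^2f=0$.

\begin{proposition}\label{prop:jet}
If $f\in\cE$ and its derivatives of orders one and two vanish at a point, then $f=0$. Consequently, $\dim\cE\leq(n+1)(n+2)/2$.
\end{proposition}

\begin{proof}
By Aronszajn's theorem \cite{A57}, a harmonic function on $\cU$ which vanishes to infinite order at a point is zero. If $f$ vanishes to infinite order, we apply this to $L^2f$, $Lf$ and $f$ in turn.

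Otherwise, the Taylor series of $f$ at the point starts with a nonzero form of degree $d\geq3$. Since $\cC$ is positive definite, the series of $f\circ f$ starts with a nonzero nonnegative form of degree $2d-2$. Likewise, the series of $(f\circ f)\circ(f\circ f)\in\cE$ starts with a nonzero form $H\geq0$ of degree $2l=4d-6\geq6$. Let $L_0$ be the second order part of $L$ frozen at the point. The lowest order term in \eqref{eq:L3} gives $L_0^3H=0$, and so $L_0^lH=0$. But $L_0^lH/l!$ is the mean of $H$ under a nondegenerate centered Gaussian law, which is positive. This is a contradiction.
\end{proof}

\noindent
\emph{Step 4. The cone $\cP$ is invariant.} We first identify the leading term of the expansion on all of $\cU$. The extra generality will be needed in Section \ref{sec:transport}.

\begin{proposition}\label{prop:lead}
Let $\lambda\geq0$ and $\phi\in-\cP$, and let $0<A\leq1$ be smooth and independent of $\ve$. Suppose that
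\begin{equation}\label{eq:three}
\ve\log G^\lambda_s\big(Ae^{\phi/\ve}\big)=\phi_s+\ve\psi_s+\ve^2\chi_s
\end{equation}
for all $s\geq0$ and $\ve>0$. Then $\phi_s\in-\cP$ for all $s$, and
\begin{equation}\label{eq:ric2}
\d_s\phi_s=\phi_s\circ\phi_s+\alpha\lambda D\phi_s-\beta\lambda^2R,\qquad\phi_0=\phi.
\end{equation}
\end{proposition}

\begin{proof}
Interpolation at three values of $\ve$ shows that the coefficients are smooth on $[0,\infty)\times\cU$. The left side of \eqref{eq:three} is nonpositive, and so $\phi_s\leq0$. By \eqref{eq:theta}, $\phi_s$ solves \eqref{eq:ric2} as a first order PDE. It remains to show that $\phi_s\in\cE$.

We claim that $\phi_s(x)$ is analytic in $s>0$. Let $X$ be the diffusion with generator $L$, and let $M=\int(b^{-1}a)(X)^\tT dZ$, so that $\langle M\rangle=\int R(X)\,dt$. Put $\ve=r/s$ with $r\in\{1,2,3\}$, and $z=\lambda s/r$. By (A2) and Girsanov's theorem,
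\[
G^\lambda_s\big(Ae^{\phi/\ve}\big)(x)=\eE_x\Big[A(X(r))\exp\Big(\frac sr\,\phi(X(r))+\alpha zM_r-\frac\alpha2z^2\langle M\rangle_r\Big)\Big].
\]
Let $s$ be complex with $|\mathrm{Im}\,s|<\sqrt{1-\alpha}\,\mathrm{Re}\,s$. The modulus of the integrand is then at most the stochastic exponential of $\alpha(\mathrm{Re}\,z)M$ at time $r$, whose mean is at most one. The expectation is therefore holomorphic in this sector. Thus $\phi_s+r\psi_s/s+r^2\chi_s/s^2$ is analytic in $s>0$ for three values of $r$, and the claim follows.

Now regard \eqref{eq:ric2} as an ordinary differential equation in $\cE$, and let $\tilde\phi_s$ be its maximal solution. It is analytic in $s$ and solves the same PDE. By the method of characteristics, $\phi_s(x)=\tilde\phi_s(x)$ for small $s$, depending on $x$. By analyticity, equality holds for every $x$ as long as $\tilde\phi$ exists. Finitely many point evaluations define a norm on $\cE$, and $\phi_s(x)$ is continuous for all $s\geq0$. Hence $\tilde\phi$ does not blow up.
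\end{proof}

We apply this with $A=1$, $\lambda=0$ and $\phi=-p$, where $p\in\cP$. Let $\ell$ belong to the dual cone $\cP^*$ and satisfy $\ell(p)=0$. Then $\ell(\phi_s)\leq0=\ell(\phi_0)$, and so $\ell(p\circ p)\leq0$. The form $(f,g)\mapsto\ell(f\circ g)$ is positive semidefinite, and therefore
\begin{equation}\label{eq:parallel}
\ell(f\circ p)=0\quad\text{for all }f\in\cE.
\end{equation}
Write $M_fg=f\circ g$. A linear flow $e^{sB}$, $s\geq0$, preserves $\cP$ provided that $\ell(Bp)\geq0$ for all such pairs $p,\ell$, see \cite{SV70}. By \eqref{eq:parallel} this applies to $\pm M_f$, and so
\begin{equation}\label{eq:inv}
e^{sM_f}\cP=\cP\quad\text{for all }f\in\cE,\ s\in\bR.
\end{equation}
Proposition \ref{prop:jordan} now shows that $\cE$ is the space of factor functions of a Jordan factor. Condition (B1) holds by the definition of $\cE$. This proves part (i) of Theorem \ref{thm:main}.

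\section{\label{sec:transport}Solving the transport equation}

We now prove part (ii). In Steps 1 and 2 the market is exact and $\cE$ is the algebra of Section \ref{sec:alg}. Step 3 is the converse.

\medskip\noindent
\emph{Step 1. The hidden drift.} By Proposition \ref{prop:transfer} with $m=1$, every product of the operators $G^\lambda_s$ and $e^{-p/\ve}$, applied to $1$, has the form $Ae^{\phi/\ve}$ with $A$ and $\phi$ independent of $\ve$. We call these functions \emph{states}. Letting $\ve\to\infty$ shows that $0<A\leq1$. By Proposition \ref{prop:lead} and induction on the length of the product, $\phi\in-\cP$. For a state, write $G^\lambda_s(Ae^{\phi/\ve})=A_se^{\phi_s/\ve}$. The coefficients of $\ve$ and $\ve^2$ in \eqref{eq:theta} give
\begin{equation}\label{eq:transport}
\d_sA_s=(L\phi_s)A_s+2\phi_s\circ A_s+\alpha\lambda DA_s,\qquad LA_s=0.
\end{equation}
For the state $e^{-p/\ve}$ we have $A_0=1\geq A_s$, and so $Lp=-\d_sA_s|_{s=0}$ is nonnegative and harmonic.

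Let $X$ be the diffusion with generator $L$. For $p\in\cP$, the process $Lp(X(r))$ is a nonnegative local martingale, and it converges almost surely. Hence
\begin{equation}\label{eq:tau}
\tau(f)=\lim_{r\to\infty}Lf(X(r)),\qquad f\in\cE,
\end{equation}
defines a random element of $\cP^*$ with $\tau(1)=0$. Let $\pi_x$ be its law when $X(0)=x$. The function $\langle e,Y\rangle+\frac12|\xi|^2+s\xi_i+\frac12s^2$ belongs to $\cP$ for every real $s$, which forces $\tau(\xi_i)=0$. Localization and Fatou's lemma give
\begin{equation}\label{eq:growth}
\eE_x[\tau(p)]\leq Lp(x),\qquad\eE_x[p(X(r))]\leq p(x)+rLp(x).
\end{equation}
The variable $\tau$ is invariant under time shifts. Thus, for bounded $F$, the function $\pi F$ is smooth and harmonic, and $\pi F(X(r))\to F(\tau)$ almost surely.

\begin{proposition}\label{prop:amp}
Let $Ae^{\phi/\ve}$ be a state with $A=\pi F$, where $F$ is bounded. Then, for all $\lambda\geq0$ and $s\geq0$,
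\begin{equation}\label{eq:amp}
A_s=\pi\Big(F\exp\int_0^s\tau(\phi_\sigma)d\sigma\Big).
\end{equation}
\end{proposition}

\begin{proof}
At a fixed point we treat the derivative terms in \eqref{eq:transport} as a source. Since $L\phi_\sigma\leq0$,
\begin{equation}\label{eq:duhamel}
\Big|A_s-A\exp\int_0^sL\phi_\sigma\,d\sigma\Big|\leq\int_0^s|2\phi_\sigma\circ A_\sigma+\alpha\lambda DA_\sigma|\,d\sigma.
\end{equation}
The integrand on the right is at most a constant times $(\phi_\sigma\circ\phi_\sigma+R)^{1/2}(A_\sigma\circ A_\sigma)^{1/2}$. By \eqref{eq:growth} and the Cauchy-Schwarz inequality, the mean of the right side at the point $X(r)$ is at most
\[
\mathrm{const}\,\big((1+r)g(r)\big)^{1/2},\qquad g(r)=\int_0^s\eE_x\big[(A_\sigma\circ A_\sigma)(X(r))\big]d\sigma.
\]
Each $A_\sigma(X(r))$ is a martingale in $r$ with values in $[0,1]$, so its total quadratic variation has mean at most one. Hence $g$ is integrable on $(0,\infty)$, and $(1+r_j)g(r_j)\to0$ along some sequence $r_j\to\infty$. We evaluate \eqref{eq:duhamel} at $X(r_j)$ and use $A_s(x)=\eE_x[A_s(X(r_j))]$. Formula \eqref{eq:amp} follows from \eqref{eq:tau} and dominated convergence.
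\end{proof}

\noindent
\emph{Step 2. The filtering equation.} Apply Proposition \ref{prop:amp} to the state $e^{-p/\ve}$, with $\lambda=0$ and $s=1$. The result is a state with phase $\phi_1$ and amplitude $\pi F_p$, where
\[
F_p(\tau)=e^{\tau(\Phi(p))},\qquad\Phi(p)=\int_0^1\phi_s\,ds.
\]
Multiply this state by $e^{-p'/\ve}$, $p'\in\cP$, and apply the proposition again with an arbitrary $\lambda\geq0$. The first bound in \eqref{eq:growth} allows us to differentiate \eqref{eq:amp} at $s=0$. Comparing with \eqref{eq:transport}, we obtain
\[
\pi\big(\tau(f)F_p\big)=L(f\,\pi F_p)+\alpha\lambda D\,\pi F_p,\qquad f=\phi_1-p'.
\]
Since $\lambda$ and $p'$ are arbitrary and $\cE=\cP-\cP$, both equations \eqref{eq:filter} hold for $F=F_p$.

The map $\Phi$ is defined by the flow of $\d_s\phi=\phi\circ\phi$. It extends smoothly to a neighborhood of $0$ in $\cE$, and its derivative there is minus the identity. Hence $\Phi(\cP)$ contains a nonempty open subset of $-\cP$. For $\eta\in C^\infty_c(\cU)$, consider the finite signed measures on $\cP^*$
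\[
\int_\cU\big(f\,L^*\eta-\tau(f)\,\eta\big)(x)\,\pi_x(d\tau)\,dx,\qquad\int_\cU D^*\eta(x)\,\pi_x(d\tau)\,dx,
\]
where the stars on $L$ and $D$ denote formal adjoints. Their Laplace transforms vanish on an open set, and so both measures are zero. This proves (B2).

\medskip\noindent
\emph{Step 3. The converse.} Assume (B1) and (B2), and let $\gamma>0$, $\gamma\neq1$. Suppose that \eqref{eq:ric} has a solution on $[t_0,T]$, and put $\phi=\alpha S^0$. For a continuous compactly supported $F\geq0$ with $\pi F\not\equiv0$, define
\[
A(t,\cdot)=\pi\Big(F\exp\int_t^Tv(r)\tau(\phi(r))dr\Big).
\]
By \eqref{eq:filter}, $LA=DA=0$ and $\dot A+vL(\phi A)=0$. The function $A$ is bounded, and it is positive by the strong maximum principle. Let $X$ have the generator $\ve vL+\alpha D$ and start from $x$ at time $t_0$. These equations and \eqref{eq:ric} show that
\[
N(t)=A(t,X(t))\exp\Big(\frac{\phi(t,X(t))}{\ve}-\frac\beta\ve\int_{t_0}^t\frac{R(X(r))}{v(r)}\,dr\Big)
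\]
is a local martingale. We have to show that its mean is constant.

Choose a basis $f_1=1,f_2,\ldots$ of $\cE$ and let $\Lambda=\sum_jf_j^2$. By It\^o's formula, the drift of $N\Lambda(X)$ is
\[
2N\sum\nolimits_j\Big(f_j\Big(\ve v\,\frac{L(f_jA)}{A}+2v\,\phi\circ f_j+\alpha Df_j\Big)+\ve v\,f_j\circ f_j\Big).
\]
The ratio $L(f_jA)/A$ is bounded, by \eqref{eq:filter} and the compactness of the support of $F$. The functions $\phi\circ f_j$, $Df_j$ and $f_j\circ f_j$ lie in $\cE$, so they are $O(\Lambda^{1/2})$. The drift is thus at most $KN\Lambda$ for some constant $K$, and $e^{-Kt}N\Lambda(X)$ is a supermartingale.

Let $\sigma_l$ be the first time at which $\Lambda(X)\geq l$. Then $\eE[N(\sigma_l);\sigma_l\leq T]\leq\mathrm{const}/l$. The process $N$ stopped at $\sigma_l$ is bounded, and so
\[
N(t_0)=\eE[N(T);\sigma_l>T]+O(1/l).
\]
We let $l\to\infty$, and then let $F$ increase to $1$. By monotone convergence and \eqref{eq:fk}, $S=S^0+\ve S^1$ at time $t_0$, with $S^1$ given by \eqref{eq:s1}.

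If $\gamma>1$, then $S(t,x)$ is finite and continuous on $[0,T]$. Wherever $S^0$ exists, it is a fixed linear combination of the values of $S$ at $\ve=1$ and $\ve=2$. Hence it cannot blow up. This completes the proof of Theorem \ref{thm:main}.

\medskip
\begin{proof}[Proof of Proposition \ref{prop:cons}]
Part (i) is contained in Step 3. If $\pi_x$ does not depend on $x$, then $\nabla S^1=0$ by \eqref{eq:s1}. Conversely, if $\nabla S^1=0$ for all horizons and profiles, the functions \eqref{eq:words} satisfy
\[
u(\ve,x)^2u(\ve/2,x')=u(\ve,x')^2u(\ve/2,x).
\]
By Proposition \ref{prop:transfer} all states satisfy this identity, and so their amplitudes are constant in $x$. The amplitudes are also constant if all bounded harmonic functions are. In either case $Lp=-\d_sA_s|_{s=0}$ is constant for every $p\in\cP$, and the limit \eqref{eq:tau} is deterministic.
\end{proof}

\section{\label{sec:ex}Exact portfolio models}

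The lognormal model has constant $R$ and corresponds to $\cJ=0$. The Ornstein-Uhlenbeck model corresponds to the algebra of symmetric $n\times n$ matrices, with $Y=0$ and $\xi=\cC^{-1/2}x$. We now give the complete list for one asset, and then show that the other features of Theorem \ref{thm:main} all occur.

\medskip\noindent
\underline{\textbf{A single asset.}} For $n=1$, choose a coordinate $r$ in which $L=\frac12\d_r^2+m(r)\d_r$ and $D=\theta(r)\d_r$.

\begin{proposition}
A market with one asset is exact if and only if, after a translation or reflection of $r$, one of the following holds:
\begin{itemize}
\item[(a)] $\theta$ is constant;
\item[(b)] $r\in\bR$, $m=0$, and $\theta$ is affine;
\item[(c)] $r\in(0,\infty)$, $m=(\nu-1)/(2r)$ with $\nu\geq2$, and $\theta$ is proportional to $r$.
\end{itemize}
\end{proposition}

\begin{proof}
These markets satisfy (B1) and (B2) with a point mass. Conversely, let the market be exact, with $\theta$ nonconstant. The equations $L\pi F=D\pi F=0$ force $\pi F$ to be constant, so $Lf$ is constant for every $f\in\cE$. The nonzero function $f=\langle e,Y\rangle+\frac12|\xi|^2$ satisfies $f\circ f=f$, that is, $(f')^2=2f$. Its zeros are isolated by Proposition \ref{prop:jet}. Hence $f''=1$, and we may take $f=r^2/2$. Writing $Lf=\nu/2$, we get $2rm=\nu-1$. Assumption (A2) leaves only the generators in (b) and (c).

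In case (b), $\cE$ consists of quadratic polynomials, and $r\theta=Df\in\cE$ makes $\theta$ affine. In case (c), $\cE$ lies in the span of $1$, $r^2$ and a function $h$ with $h'=r^{1-\nu}$. Since $h\circ h$ is not in this span, $\cE$ is spanned by $1$ and $r^2$. It contains both $r\theta$ and $\theta^2$, so $\theta$ is proportional to $r$.
\end{proof}

In terms of the price $x=r^{2-\nu}$, case (c) with $\nu>2$ is the constant elasticity of variance model with linear drift and exponent $(\nu-1)/(\nu-2)$.

\medskip\noindent
\underline{\textbf{Arbitrary Jordan algebras.}} Let $\cJ$ and $\rho$ be arbitrary. For $\nu$ large there is a Wishart process $Y$ with covariance \eqref{eq:factor} and drift $\nu e$ which stays in the open cone. This follows from \cite[Theorem 2.17 and Corollary 2.13]{CKMT16} for each simple summand other than $\bR$, and from Feller's test for $\bR$. Let $L$ be the generator of $Y$ together with independent Brownian motions $\xi\in\bR^k$ and $z\in\bR$. For any positive $f\in\cE$, the choice $D=\sqrt f\,\d_z$ gives an exact market with $R=f$. To arrange that $c=0$, add an independent Brownian motion $z'$ with unit drift, and use $Y-z'\nu e$, $\xi$, $z$ and $e^{-2z'}$ as prices.

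The exceptional algebra cannot be omitted from the list. Take $k=0$, and let $B$ be a derivation which annihilates the diagonal and has $24$ distinct nonzero eigenvalues on the off-diagonal part. A generic element of $\mathfrak{so}(8)\subset\mathfrak f_4$ will do. In a frame which diagonalizes $Y$, with eigenvalues $y_i$, the $(i,j)$ component of $BY$ is $O(y_i+y_j)$, and the covariance acts on it as $y_i+y_j$. Hence the squared length $|BY|^2$ in the metric $\cC^{-1}$ is $O(\langle e,Y\rangle)$. For $K$ large we may therefore put
\[
D=(BY)^\tT\nabla_Y+\big(f-|BY|^2\big)^{1/2}\d_z,\qquad f=\langle y+Ke,Y\rangle.
\]
The flow of $B$ preserves $L$, so (A2) holds, and the market is exact with $R=f$. For generic $y$ the elements $B^jy$, $j\geq1$, span the off-diagonal part, which generates $\cJ$. Thus $R$ generates the whole exceptional algebra.

\medskip\noindent
\underline{\textbf{An exact model with learning.}} Let $dY=\tau\,dt+\sqrt{2Y}\,dZ_1$, where $\tau\in\{1,2\}$ is unknown. The investor observes $Y$ and a further signal $\tau t+Z_2(t)$. Let $q$ be the posterior probability that $\tau=2$. With an independent Brownian motion $z$, the process $(Y,q,z)$ stays in $(0,\infty)\times(0,1)\times\bR$ and has the generator
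\[
L=Y\d_Y^2+(1+q)\d_Y+q(1-q)\d_Y\d_q+\frac12q^2(1-q)^2\Big(1+\frac1{2Y}\Big)\d_q^2+\frac12\d_z^2.
\]
Take $D=\sqrt Y\,\d_z$. Since $Lq=0$, $L(Yq)=2q$ and $L(Y(1-q))=1-q$, conditions (B1) and (B2) hold. For $v=1$ and $\vartheta=\sqrt\beta\,(T-t)$ we obtain
\[
S^0=-\gamma\sqrt\beta\,Y\tanh\vartheta,\qquad S^1=\gamma\log\Big(\frac{1-q}{\cosh\vartheta}+\frac{q}{\cosh^2\vartheta}\Big).
\]
Here $S^1$ changes the optimal control. The functions $S^1(t,\cdot)$ span an infinite dimensional space, so the value function is not exponential affine in any finite set of factors.

\medskip\noindent
\underline{\textbf{A model of order two.}} Let the logarithm of the price be mean reverting, with $L=\frac12\d_x^2-\frac12\d_x$ and $D=-x\d_x$. Then $S$ is quadratic in $x$. By \eqref{eq:hjb}, the coefficients of $x^2$, $x$ and $1$ are polynomials in $\ve$ of degrees at most $0$, $1$ and $2$. The market is terminating, and it is not exact because $L^2R=1/2$. The bound on the degree in Theorem \ref{thm:main} is therefore attained.

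\medskip\noindent
\underline{\textbf{Resonant models.}} Finally we show that the volatility profiles are needed. Consider the quadratic form
\[
Q(t_1,t_2,t_3,t_4)=t_1t_2+t_2t_3+t_3t_4-t_1t_4-2t_2t_4.
\]
It vanishes on the curve $t_j=\tanh j\vartheta$. Indeed, the subtraction formula $t_it_j=1-(t_j-t_i)/t_{j-i}$ gives $Q=t_4(2/t_2-1/t_1-t_1)$, which is zero by the duplication formula. On $(0,\infty)^4\times\bR$ let
\[
L=\sum_{j=1}^4\big(y_j\d_j^2+\d_j\big)+\chi(y)\,Q\Big(\d_1,\frac{\d_2}2,\frac{\d_3}3,\frac{\d_4}4\Big)+\frac12\d_z^2,\qquad D=\sqrt{R_1}\,\d_z.
\]
Here $R_l=\sum_jj^{2l}y_j$, and $\chi\neq0$ is any smooth compactly supported function small enough for $L$ to be elliptic. Assumptions (A1) and (A2) hold, and $R=R_1$.

For $v=1$ and $\vartheta=\sqrt\beta\,(T-t)$, the function
\[
S=-\gamma\sum_{j=1}^4\big(\sqrt\beta\,j\,y_j\tanh j\vartheta+\ve\log\cosh j\vartheta\big)
\]
solves \eqref{eq:hjb}, because the term containing $\chi$ drops out. Since $e^{\alpha S/\ve}$ is bounded, it equals \eqref{eq:fk}. A constant profile can be absorbed into $\ve$. The semiclassical approximation is thus exact for all constant profiles, all horizons and all $\gamma>1$.

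On the other hand, direct computation gives
\[
R_1\circ R_1=R_2,\quad R_1\circ R_2=R_3,\quad R_2\circ R_2=R_4+864\chi,\quad R_1\circ R_3=R_4-360\chi.
\]
The algebra generated by $R$ contains $\chi$, so the market is not terminating, by Proposition \ref{prop:jet}. It has no Jordan factor satisfying (B1) either, since the product $\circ$ is power associative on \eqref{eq:E}.

\appendix

\section{Construction of the Jordan factor}

We use three classical facts about finite dimensional real Jordan algebras, which need not have a unit.
\begin{itemize}
\item[(J1)] Such an algebra is the direct sum of its largest nil ideal and a semisimple subalgebra. The latter is zero or has a unit \cite{P51}, \cite{J68}.
\item[(J2)] If $e$ is an idempotent, then $M_e$ is diagonalizable with eigenvalues in $\{0,\frac12,1\}$. The eigenspace for $1$ is a subalgebra. Its elements $y,y'$ preserve the eigenspace for $\frac12$, and there $M_{y\circ y'}=M_yM_{y'}+M_{y'}M_y$ \cite{J68}.
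\item[(J3)] A unital Jordan algebra in which $y^2+y'^2=0$ only for $y=y'=0$ is Euclidean, and its cone of squares is self-dual \cite{FK94}.
\end{itemize}
Step 1 below is a direct version of the fact that a tube domain has no cubic infinitesimal automorphisms \cite{KMO70}.

\begin{proposition}\label{prop:jordan}
Let $\cE$ be a finite dimensional space of real smooth functions on $\cU$ which contains the constants and is closed under $\circ$. Let $\cP$ be its cone of nonnegative functions. If $\cE=\cP-\cP$ and \eqref{eq:inv} holds, then $\cE$ is the space of factor functions of a Jordan factor.
\end{proposition}

\begin{proof}
In this proof all powers refer to the product $\circ$.

\emph{Step 1. The Jordan identity.} The cone $\cP$ is closed, contains no line, and has nonempty interior. On its interior put
\[
V(y)=\log\int_{\cP^*}e^{-\ell(y)}d\ell.
\]
The Hessian of $V$ is a covariance matrix and is positive definite. By \eqref{eq:inv} and a change of variables, $dV_y(M_fy)=-\tr M_f$.

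Regard $V(y)$ as a function of $z=x+\ii y$ on the tube $\cE+\ii\,\mathrm{int}\,\cP$. Consider the holomorphic vector fields along whose flows the derivative of $V$ is pluriharmonic. They form a real Lie algebra, since holomorphic flows preserve pluriharmonicity. This Lie algebra contains each linear field $B=M_f$, for which the derivative is constant. It also contains the field $z^2$, for which the derivative is $dV_y(2x\circ y)=-2\tr M_x$. Hence it contains
\[
N(z)=\tfrac12\big[z^2,[B,z^2]\big]=z^2\circ Bz+2z\circ B(z^2)-B(z^3)-2z\circ(z\circ Bz),
\]
where $z^3=z\circ z^2$. Write $N$ also for the associated symmetric trilinear map. Then
\[
h(x,y)=3\,dV_y\big(N(x,x,y)\big)-dV_y\big(N(y,y,y)\big)
\]
is pluriharmonic.

On the half plane $z=(s+\ii t)y$, $t>0$, we have $h=(3s^2-t^2)\,dV_y(N(y))$. This is harmonic only if $dV_y(N(y))=0$. Thus the second term of $h$ vanishes identically. The equation $\nabla_x^2h+\nabla_y^2h=0$ at $x=0$ now gives $dV_y(N(x,x',y))=0$ for all $x,x'$. Differentiating $dV_y(N(y))=0$ in a direction $x$, we are left with $\nabla^2V_y(x,N(y))=0$. Therefore $N=0$.

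Since $f$ is arbitrary, this means that
\[
M_{z^3}+2M_z^3=M_{z^2}M_z+2M_zM_{z^2}.
\]
Applying both sides to $z$ gives $z\circ z^3=z^2\circ z^2$. The derivative of this last identity is
\[
M_{z^3}+2M_z^3+M_zM_{z^2}=4M_{z^2}M_z.
\]
Subtracting, we obtain $[M_z,M_{z^2}]=0$. Hence $\cE$ is a Jordan algebra.

\emph{Step 2. Nilpotent elements.} Let $p\in\cP$ be nilpotent and nonconstant. Repeated squaring produces a nonconstant $q\in\cP$ such that $q^2$ is constant, and this constant is positive. By \eqref{eq:inv}, $q+sq^2=e^{sM_q}q$ is nonnegative for every real $s$, which is impossible. So the nilpotent elements of $\cP$ are constant. In particular, the square of any nilpotent element is constant.

\emph{Step 3. The decomposition.} Write $\cE=\cJ\oplus\cN$ as in (J1). The nil ideal $\cN$ contains the constants. If $y,y'\in\cJ$ and $y^2+y'^2=0$, then $y$ and $y'$ are constant, and hence zero. By (J3), $\cJ$ is Euclidean. Let $e$ be its unit, with $e=0$ if $\cJ=0$, and split $\cN$ into the eigenspaces $\cN_0$, $\cN_{1/2}$, $\cN_1$ of $M_e$. The constants lie in $\cN_0$.

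If $w\in\cN_1$, then $w^2$ is a constant lying in $\cN_1$. So $w^2=0$, $w$ is constant, and $w=0$. The projection of $\cE$ onto $\cN_0$ is $\lim_{s\to\infty}e^{-sM_e}$, and it preserves $\cP$. Hence $\cN_0$ is spanned by nonnegative nilpotent elements, and it consists of the constants. Thus
\[
\cE=\cJ\oplus\cN_{1/2}\oplus\bR.
\]
By Step 2, $(w,w')\mapsto2w\circ w'$ is an inner product on $\cN_{1/2}$. Choose an orthonormal basis $\xi_1,\ldots,\xi_k$, and define the matrix $\rho(y)$ by $2y\circ\xi=\rho(y)\xi$. For $y\in\cJ$ and $w,w'\in\cN_{1/2}$, apply the linearized Jordan identity
\[
[M_e,M_{y\circ w}]+[M_y,M_{w\circ e}]+[M_w,M_{e\circ y}]=0
\]
to $w'$. The result is $(y\circ w)\circ w'=w\circ(y\circ w')$, so $\rho(y)$ is symmetric. By (J2), $\rho$ is a unital Jordan homomorphism.

\emph{Step 4. The factor.} Each $y\in\cJ$ is a function on $\cU$. Let $q_y$ be the function $\frac12\xi^\tT\rho(y)\xi$, formed with ordinary products, and define $Y:\cU\to\cJ$ by $\langle y,Y\rangle=y-q_y$. The chain rule gives
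\[
q_y\circ\xi_i=y\circ\xi_i,\qquad q_y\circ q_{y'}=q_{y\circ y'}.
\]
Hence $\langle y,Y\rangle\circ\xi_i=0$, and therefore $\langle y,Y\rangle\circ q_{y'}=0$. The relations \eqref{eq:factor} follow. The first of them shows that $\langle y^2,Y\rangle\geq0$ for all $y$, so $Y$ takes values in $\bar\Omega$ by (J3). The space \eqref{eq:E} is $\cE$ by construction.
\end{proof}

\end{document}
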